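\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\done}{\mathrm{done}}
\newcommand{\xin}{x_{\mathrm{in}}}

\begin{document}
\title{Tight Memory and Time Bounds for Nonblocking Control of Partially Observed Maxmin Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao and Ying characterized when a fully observing supervisor can keep the behavior of a maxmin fuzzy automaton between two given fuzzy languages. We add partial observation and a nonblocking requirement, characterize solvability, and determine the worst-case cost of a solution. Let the plant and the two languages be given by finite maxmin automata with $n$ states in all and $k$ nonzero grades. Every solvable instance then has a maximally permissive supervisor with $2^{O(k2^n/\sqrt n)}$ states, computable within the same bound times a polynomial in the input size. Both exponents are optimal up to a constant factor, with no complexity assumption, provided that $n$ exceeds an absolute constant and the event set may grow. In particular, for a large enough fixed number of states, solvability is EXPTIME-complete, whereas its crisp version takes polynomial time. If the plant and the legal language are given by deterministic automata whose product has $d$ states, and the required language by an automaton with $m$ states, then $(k+1)^{d+m}$ supervisor states suffice up to a polynomial factor. For each fixed $k$, including the crisp case, this is optimal up to a polynomial factor.
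\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{supervisor} of a discrete event system (DES) watches the events that a plant executes and decides which controllable events may come next. Since the work of Ramadge and Wonham \cite{RW87}, the first question about a specification has been whether some supervisor meets it. For implementation one must also know how much the supervisor has to remember and how long it takes to find. Under partial observation both can be large \cite{T89}.

Fuzzy DES were introduced by Lin and Ying \cite{LY02} for plants whose evolution is known only up to degrees. Cao and Ying \cite{CY05} modelled such plants by maxmin automata and proved that a nonempty fuzzy sublanguage of the plant is a closed-loop behavior exactly when it is controllable. From this they derived a criterion for keeping the behavior between a required language $\LL_a$ and a legal language $\LL_l$. Qiu \cite{Q05} independently obtained a controllability theorem, together with a nonblocking version for a single target language. The criterion was extended to partial observation, without marking, in \cite{CY06}. Later work treats graded observability \cite{QL09}, algorithms for the extremal controllable languages \cite{SB08}, and bounds expressed by simulation \cite{DQ15}.

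These criteria test a given language or an extremal one. When partial observation and nonblocking are imposed together, the solutions between $\LL_a$ and $\LL_l$ need have neither a least nor a greatest member. For crisp deterministic automata, Yin and Lafortune overcame this difficulty and synthesized maximally permissive supervisors \cite{YL16,YL17,YL18}. Their results cannot simply be applied to each cut of a fuzzy instance, since the cuts may all be solvable while the instance is not.

The aim of this paper is to find the cost of the fuzzy problem. We first give an existence theorem for arbitrary maxmin automata, which reduces to the criteria of \cite{CY05,CY06} when every state is fully marked. For finite automata with $n$ states in all and $k$ nonzero grades, we then prove the following.

1) A solvable instance has a maximally permissive solution with $2^{O(k2^n/\sqrt n)}$ states. Solvability can be decided, and this solution found, within the same bound times a polynomial in the input size. For comparison, two subset constructions on every cut lead to the exponent $k2^n$.

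2) For $n$ above an absolute constant, the exponent $k2^n/\sqrt n$ is optimal up to a constant factor. This holds for the memory of arbitrary solutions and for the time needed to decide solvability. The hard instances have $O(k2^n/\sqrt n)$ events. It follows that, at a fixed number of states, grades turn a polynomial problem into an EXPTIME-complete one.

3) Suppose that the plant and $\LL_l$ are given by deterministic automata whose product has $d$ states, and that $\LL_a$ is given by an automaton with $m$ states. Then $(k+1)^{d+m}$ states suffice up to a polynomial factor, and for fixed $k$ they are necessary up to a polynomial factor. To our knowledge, the resulting tight bound $2^{d+m}$ is new for crisp DES as well.

Some ingredients come from earlier work. Pruning a graph of state estimates, and obtaining maximality from decision sequences that lead to a marked state, are ideas of Yin and Lafortune \cite{YL16}. State estimates for games of incomplete information, and the checking of an alternating computation at a hidden place, go back to Reif \cite{R84}. Reasoning up to unions of state sets is known from equivalence checking of automata \cite{BP13}, and the count of union-closed families that we use is due to Alekseev \cite{A89}. The usual way to serve every state of an estimate is to store a subset of pending obligations, which gives $3^d$ pairs of sets (see \cite{CD14}). We replace that subset by a short counter and a precomputed schedule. The other new steps are to show that closing estimates under unions preserves both solvability and maximality, and to use grades and state subsets jointly as addresses in the lower bound.

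Section II states the problem and the cited tools. Section III introduces the information kept by a supervisor, and Section IV proves the existence theorem. Sections V and VI establish the upper and the lower bounds, respectively. Section VII concludes the paper.

\section{Preliminaries}
The first subsection fixes the model, and the second records the results that we use without proof.

\subsection{Fuzzy Automata and Fuzzy Supervisors}
We write $\F(X)$ for the set of maps $X\to[0,1]$, ordered pointwise, and $\vee$ and $\wedge$ for supremum and infimum. Put $[r]=\{1,\dots,r\}$.

A {\it fuzzy automaton} $G=(Q,E,\delta,q_0)$ has a state set $Q$, a finite event set $E$, an initial state $q_0$, and transition grades $\delta:Q\times E\times Q\to[0,1]$. The grade of a path is the least grade of its transitions, or $1$ if the path is empty. The supremum of the grades of the paths from $p$ to $q$ labelled $s$ is denoted by $\delta(p,s,q)$. The generated language is $\LL(G)(s)=\vee_q\delta(q_0,s,q)$. We call $G$ {\it deterministic} if each state has at most one transition of positive grade for each event. The product $G\times H$ runs two automata synchronously and takes the minimum of their grades; only its accessible states are counted.

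The plant $G$ also has a marking $\mu\in\F(Q)$. We put $\LL=\LL(G)$ and
$$\LL_m(s)=\vee_q(\delta(q_0,s,q)\wedge\mu(q)).$$

The events are divided into controllable and uncontrollable ones, $E=E_c\dot\cup E_{uc}$, and into observable and unobservable ones, $E=E_o\dot\cup E_{uo}$. No relation between the two partitions is assumed. The projection $P:E^*\to E_o^*$ erases unobservable events.

As in \cite{CY05,CY06}, a {\it supervisor} is a map $S:E_o^*\to\F(E)$ with $S(w)(a)=1$ for $a\in E_{uc}$. Its closed-loop behavior is given by $\LL^S(\epsilon)=1$ and
$$\LL^S(sa)=\LL^S(s)\wedge\LL(sa)\wedge S(Ps)(a).$$
Equivalently,
\begin{equation}\label{Eloop}
\LL^S(s)=\LL(s)\wedge\bigwedge_{s'a\leq s}S(Ps')(a),
\end{equation}
where $s'a$ ranges over the nonempty prefixes of $s$. Following \cite{Q05}, we call $S$ {\it nonblocking} if, for every $s$,
$$\LL^S(s)=\vee_{s'\in E^*}\bigl(\LL^S(ss')\wedge\LL_m(ss')\bigr).$$

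We study the following Nonblocking Supervisory Control Problem.

NSCP: Given a plant $G$ and automata $A=(Q_A,E,\delta_A,r_0)$ and $H=(Q_H,E,\delta_H,p_0)$, with $\LL_a=\LL(A)\subseteq\LL$ and $\LL_l=\LL(H)$, find a nonblocking supervisor $S$ with $\LL_a\subseteq\LL^S\subseteq\LL_l$.

We do not ask that $\LL_l\subseteq\LL$, since only $\LL_l\cap\LL$ matters. The problem SCP of \cite{CY05} is the case $E_o=E$, $\mu\equiv1$. A solution $S$ is {\it maximally permissive} if no solution $S'$ has $\LL^S\subsetneq\LL^{S'}$.

An instance is an {\it $(n,k)$-instance} if $|Q|+|Q_H|+|Q_A|\leq n$ and all transition and marking grades lie in a set $V$ with $0,1\in V$ and $|V|=k+1$. Crisp instances have $k=1$. In statements about time the grades are rational, and $|\I|$ denotes the length of the input.

Memory is measured by Moore machines. A supervisor {\it has $N$ states} if $S(w)$ is determined by the state that some crisp deterministic $N$-state automaton over $E_o$ reaches on $w$.

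\begin{Eg}
Let $E=E_o=\{a,b,c\}$, $E_{uc}=\{c\}$, $\LL_a=1/\epsilon$, and, in Zadeh's notation,
$$\LL=\frac1\epsilon+\frac1a+\frac{0.5}b+\frac{0.5}{ac},\qquad \LL_m=\frac1a+\frac{0.5}b.$$
Let $\LL_l$ be $\LL$ without its last term. The crisp instance formed by the strings of grade above $0.5$ is solved by enabling $a$. The one formed by the strings of positive grade is solved by enabling $b$ and disabling $a$. The fuzzy instance has no solution: nonblocking forces $S(\epsilon)(a)=1$, and then $\LL^S(ac)=0.5$.
\end{Eg}

\subsection{Union-Closed Families and Alternation}
Put $\beta(r)=\binom r{\lfloor r/2\rfloor}$. Then $\beta(r)=\Theta(2^r/\sqrt r)$ and $\beta(r+1)\leq2\beta(r)$.

\begin{Prop}[Alekseev \cite{A89}; see also \cite{B91}]\label{Pcount}
The number $U(n)$ of families of subsets of $[n]$ that are closed under pairwise union satisfies $\log_2U(n)=(1+o(1))\beta(n)$.
\end{Prop}

The result is usually stated for intersections, which is equivalent by complementation. We need only $\log_2U(n)=O(\beta(n))$.

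\begin{Prop}[Chandra, Kozen, and Stockmeyer \cite{CKS81}]\label{Palt}
Every language decidable in deterministic time $2^{O(\ell)}$ on inputs of length $\ell$ is accepted by an alternating Turing machine in space $O(\ell)$.
\end{Prop}

After the usual normalizations, such a machine has one tape, consisting of the $\ell$ input cells and two end markers. Each nonhalting configuration is existential or universal and has two successors, numbered $0$ and $1$, and all computations halt. We call such machines {\it normal}. We also use the time hierarchy theorem \cite{HS65}: some language is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$.

\section{Formalism for Control under Partial Observation}
This section describes what a supervisor needs to know about the past. We begin by restricting the degrees that it uses.

\begin{Lem}\label{Lround}
Let $S$ solve an $(n,k)$-instance, and let $S'$ be obtained by rounding every value of $S$ up to $V$. Then $S'$ is a solution, $\LL^S\subseteq\LL^{S'}$, and $S'$ needs no more states than $S$.
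\end{Lem}
\begin{IEEEproof}
Rounding up to the finite set $V$ fixes $V$ and commutes with finite infima and arbitrary suprema. By (\ref{Eloop}), $\LL^{S'}$ is the rounding of $\LL^S$. It remains to round the two inclusions and the nonblocking equation.
\end{IEEEproof}

For an $(n,k)$-instance, let $\Lambda=V\setminus\{1\}$. For an instance with infinitely many states, let $V=[0,1]$ and $\Lambda=\mathbb Q\cap[0,1)$. In both cases, elements $v,v'$ of $V$ satisfy $v\leq v'$ if and only if $v>\alpha$ implies $v'>\alpha$ for all $\alpha\in\Lambda$. From now on supervisors take their degrees in $V$. A {\it decision} is a map $\gamma:E\to V$.

To handle $\LL_a$, define for $w\in E_o^*$ the estimate
$$u_w(r)=\vee_{Ps=w}\delta_A(r_0,s,r),\qquad r\in Q_A.$$
For $o\in E_o$ we have $u_{wo}=u_w\cdot o$, where
$$(u\cdot o)(r')=\vee\{u(r)\wedge\delta_A(r,os,r'):r\in Q_A,\ s\in E_{uo}^*\}.$$
Let $\low(u)$ be the decision with value $1$ on $E_{uc}$ and with value $\vee_{r,r'}(u(r)\wedge\delta_A(r,a,r'))$ at $a\in E_c$.

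To handle the other requirements, regard $Q$ and $Q_H$ as disjoint.

\begin{Def}
A {\it token} of level $\alpha\in\Lambda$ is a pair $t=(\alpha,X)$ with $X\subseteq Q\cup Q_H$ and $X\cap Q\neq\emptyset$. It is {\it legal} if $X$ meets $Q_H$, and {\it marked} if $\mu(q)>\alpha$ for some $q\in X\cap Q$.

For $a\in E$, let $X'$ be the set of states entered from $X$ by $a$-transitions of grade greater than $\alpha$. If $X'$ meets $Q$, put $ta=(\alpha,X')$; otherwise $ta$ is undefined. A decision $\gamma$ {\it allows} the step from $t$ to $ta$ if $ta$ is defined and $\gamma(a)>\alpha$.
\end{Def}

Put $t_\alpha=(\alpha,\{q_0,p_0\})$. The token $t_\alpha s$ is defined exactly when $\LL(s)>\alpha$. In that case it is legal exactly when $\LL_l(s)>\alpha$, and marked exactly when $\LL_m(s)>\alpha$.

A string $s$ is {\it $S$-allowed from} a token $t$ of level $\alpha$ if $ts$ is defined and $S(Ps')(a)>\alpha$ for all $s'a\leq s$. Let $\Win(S)$ consist of the tokens $t$ with the following property: whenever $s$ is $S$-allowed from $t$, the token $ts$ is legal, and $s$ has an $S$-allowed extension $ss'$ with $tss'$ marked.

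\begin{Lem}\label{Lwin}
Let $S$ be a supervisor.

1) $\LL_a\subseteq\LL^S$ if and only if $S(w)\geq\low(u_w)$ for all $w$.

2) $S$ is nonblocking and $\LL^S\subseteq\LL_l$ if and only if $t_\alpha\in\Win(S)$ for all $\alpha\in\Lambda$.

3) If $(\alpha,X)$ and $(\alpha,X')$ lie in $\Win(S)$, so does $(\alpha,X\cup X')$.
\end{Lem}
\begin{IEEEproof}
1) The language $\LL_a$ is contained in $\LL$ and does not increase along a string. By (\ref{Eloop}), the inclusion therefore holds exactly when $S(Ps)(a)\geq\LL_a(sa)$ for all $s$ and $a$. Take the supremum over $Ps=w$.

2) By (\ref{Eloop}), a string $s$ is $S$-allowed from $t_\alpha$ exactly when $\LL^S(s)>\alpha$. So the condition expresses, level by level, the inclusion in $\LL_l$ and the inequality $\leq$ of the nonblocking equation. The inequality $\geq$ always holds.

3) Steps commute with unions of state sets. Hence a string $s$ that is $S$-allowed from the union is $S$-allowed from one of the two tokens, say $t$. The token $ts$ is legal, and some allowed extension takes $t$ to a marked token. Being defined, legal, or marked is preserved when the state set grows, so the same holds for the union.
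\end{IEEEproof}

We shall use two conventions. Under the {\it union convention}, a set of tokens is {\it closed} if it contains $(\alpha,X\cup X')$ whenever it contains $(\alpha,X)$ and $(\alpha,X')$. Under the {\it plain convention}, every set of tokens is closed. All statements up to Proposition \ref{Pmachine} hold under either convention.

\begin{Def}
A {\it position} is a pair $x=(u,Y)$, where $u:Q_A\to V$ and $Y$ is a closed set of tokens. It is {\it void} if $Y=\emptyset$. The initial position is $\xin=(u_\epsilon,\{t_\alpha:\alpha\in\Lambda\})$.

For a decision $\gamma$, let $Z(x,\gamma)$ be the least closed superset of $Y$ that is invariant under the unobservable steps allowed by $\gamma$. For $o\in E_o$, the {\it successor} $x[\gamma,o]$ is $(u\cdot o,Y')$, where $Y'$ is the least closed set containing the results of all allowed $o$-steps from $Z(x,\gamma)$.

The {\it active set} $\act(x,\gamma)$ consists of the pairs $(\alpha,a)\in\Lambda\times E$ such that $\gamma$ allows an $a$-step from a token of level $\alpha$ in $Z(x,\gamma)$.
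\end{Def}

A supervisor $S$ determines positions $x_\epsilon=\xin$ and $x_{wo}=x_w[S(w),o]$. We abbreviate $Z_w=Z(x_w,S(w))$ and $\act_w=\act(x_w,S(w))$. Closure may add tokens that no string produces, but the next lemma shows that it does not distort the active sets.

\begin{Lem}\label{Lact}\

1) If $\LL^S(s)>\alpha$, then $t_\alpha s\in Z_{Ps}$.

2) $(\alpha,a)\in\act_w$ if and only if $\LL^S(sa)>\alpha$ for some $s$ with $Ps=w$.

3) Two decisions with the same active set at $x$ give the same successors of $x$.
\end{Lem}
\begin{IEEEproof}
Assertion 1) follows by induction on $s$, and it gives the ``if'' part of 2).

For the converse, call $(\alpha,X)$ {\it grounded at $w$} if each $q\in X\cap Q$ satisfies $\delta(q_0,s,q)>\alpha$ for some $s$ with $Ps=w$ and $\LL^S(s)>\alpha$. The tokens $t_\alpha$ are grounded at $\epsilon$. Groundedness at $w$ is preserved by unions and by the unobservable steps that $S(w)$ allows. An allowed $o$-step turns it into groundedness at $wo$. Thus all tokens of $Z_w$ are grounded at $w$.

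Now let $(\alpha,a)\in\act_w$. Then $S(w)(a)>\alpha$, and some plant state $q$ in a token of $Z_w$ of level $\alpha$ has an $a$-transition of grade greater than $\alpha$. A string $s$ that grounds $q$ satisfies $\LL^S(sa)>\alpha$.

For 3), let $Z$ and $Z'$ be the token sets of the two decisions at $x$. From a token of $Z\cap Z'$ the decisions allow the same steps. So $Z\cap Z'$ is closed, contains the tokens of $x$, and is invariant under the allowed unobservable steps of both decisions. Minimality gives $Z=Z'$, and the successors agree.
\end{IEEEproof}

\section{Existence of Nonblocking Fuzzy Supervisors}
In \cite{CY05}, controllability is a property of languages that is preserved by unions. Here the same role is played by a property of sets of positions.

A decision $\gamma$ {\it finishes} a token $t$ if a possibly empty sequence of allowed unobservable steps leads from $t$ to a marked token. It {\it carries} $t$ to $t'$ by $o\in E_o$ if a possibly empty sequence of allowed unobservable steps, followed by an allowed $o$-step, leads from $t$ to $t'$.

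\begin{Def}
Let $W$ be a set of nonvoid positions. A decision $\gamma$ is {\it $W$-admissible} at $x=(u,Y)$ if:

A1) $\gamma\geq\low(u)$;

A2) every token of $Z(x,\gamma)$ is legal, and $\gamma$ finishes it or carries it to some token;

A3) every nonvoid successor $x[\gamma,o]$ lies in $W$.

Let $t\in Y$. A {\it $W$-plan} of length $0$ for $(x,t)$ is a $W$-admissible decision at $x$ that finishes $t$. A $W$-plan of length $j+1$ consists of a $W$-admissible decision $\gamma$ at $x$ that carries $t$ to some $t'$ by some $o$, followed by a $W$-plan of length $j$ for $(x[\gamma,o],t')$.

The set $W$ is {\it viable} if $(x,t)$ has a $W$-plan for every $x\in W$ and every token $t$ of $x$.
\end{Def}

The plans for different tokens of one position need not be compatible. A plan remains a plan when $W$ grows, so the union $W^\uparrow$ of all viable sets is viable. When no set is named, admissibility and plans refer to $W^\uparrow$.

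\begin{Lem}\label{Lnec}
If $S$ is a solution, then every nonvoid $x_w$ lies in $W^\uparrow$, and $S(w)$ is admissible at it.
\end{Lem}
\begin{IEEEproof}
Put $S^w(w')=S(ww')$. The set $\Win(S^w)$ is closed by Lemma \ref{Lwin}. It is invariant under the unobservable steps allowed by $S(w)$, and the allowed $o$-steps map it into $\Win(S^{wo})$. Since every $t_\alpha$ lies in $\Win(S)$, induction gives $Z_w\subseteq\Win(S^w)$ for all $w$.

Let $W$ be the set of nonvoid $x_w$. The decision $S(w)$ satisfies A1) by Lemma \ref{Lwin} and A3) by the choice of $W$. Each $t\in Z_w$ is legal and has an $S^w$-allowed string leading to a marked token, which gives A2). If $t$ is a token of $x_w$, cutting this string after each observable event yields a $W$-plan. Hence $W$ is viable and $W\subseteq W^\uparrow$.
\end{IEEEproof}

Call $S$ {\it proper} if $S(w)$ is admissible at $x_w$ whenever $x_w$ is nonvoid, and $S(w)\equiv1$ otherwise. A proper supervisor satisfies $\LL_a\subseteq\LL^S$ by A1) and Lemma \ref{Lwin}, and $\LL^S\subseteq\LL_l$ by A2) and Lemma \ref{Lact}.

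\begin{Thm}\label{Texist}
An instance of NSCP, with finite or infinite state sets, is solvable if and only if $\xin\in W^\uparrow$.
\end{Thm}
\begin{IEEEproof}
Necessity follows from Lemma \ref{Lnec}.

For sufficiency, note that every position in $W^\uparrow$ has an admissible decision. We build a proper supervisor in stages, so that after each stage it is defined on a finite prefix closed set of observations. Enumerate the countable set $E^*\times\Lambda$, and let $(s,\alpha)$ be its $i$th member.

At stage $i$, choose $h$ greater than $i$, than $|Ps|$, and than the length of every observation treated so far. Extend $S$ properly to all observations of length less than $h$. This determines $\LL^S(s)$. If $\LL^S(s)\leq\alpha$, the stage ends.

Otherwise $t_\alpha s\in Z_{Ps}$. Applying A2) repeatedly, prolong $s$ by allowed steps until either the token is marked or the $h$th observable event has just occurred. In the second case we have reached a token $t$ of a position $x_w\in W^\uparrow$, and $S$ is still undefined at $w$ and its extensions. Take a plan for $(x_w,t)$ with observations $o_1,\dots,o_j$, and use its decisions at $w,wo_1,\dots,wo_1\cdots o_j$.

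In either case $s$ now has an extension whose grades in both $\LL^S$ and $\LL_m$ exceed $\alpha$. Later stages do not change this, so the resulting supervisor is nonblocking.
\end{IEEEproof}

\begin{Rem}
If $\mu\equiv1$, every token is marked, and nothing is lost by using the least decisions $S_0(w)=\low(u_w)$. The condition then says that $\LL^{S_0}\subseteq\LL_l$. By Lemma \ref{Lwin}, $\LL^{S_0}$ is the least closed-loop behavior containing $\LL_a$. We thus recover the criterion of \cite{CY06}, and for $E_o=E$ the criterion $\LL_a^\downarrow\subseteq\LL_l$ of \cite{CY05}. If moreover $\LL_a=\LL_l=\K$, the condition becomes $\K(sa)=\K(s)\wedge\LL(sa)$ for all $s$ and all $a\in E_{uc}$, which is the controllability theorem of \cite{CY05}.
\end{Rem}

\section{Maximally Permissive Supervisors with Small Memory}
The supervisor just constructed may have infinitely many states and need not be maximally permissive. We now remove both defects for finite instances. It is not enough to take a maximal safe decision at each step.

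\begin{Eg}
Let $E_c=\{a,b\}$, $E_{uc}=\{o\}$, $E_o=\{b,o\}$, and $\LL_a=1/\epsilon$. The plant has states $0,1,2$, of which $0$ is initial and only $2$ is marked, with grade $1$. The event $a$ leads from $0$ to $1$ with grade $0.5$. From both $0$ and $1$, the event $o$ leads to $0$ and $b$ leads to $2$, with grade $1$. The automaton $H$ differs only in giving grade $0.2$ to the $b$-transition from $1$.

After the observation $o^i$, legality requires $\gamma(a)\wedge\gamma(b)\leq0.2$. The maximal choices of $(\gamma(a),\gamma(b))$ are $(1,0.2)$ and $(0.2,1)$. Using the first forever is blocking, although after any finite number of uses one can still obtain a solution by changing to the second. Using the second forever is a maximally permissive solution.
\end{Eg}

Assume that $\xin\in W^\uparrow$. Let $\X\subseteq W^\uparrow$ contain $\xin$ and all nonvoid successors of its members under admissible decisions. Suppose that $\X$ has at most $N$ positions, each with at most $\tau$ tokens. Let $\Pi$ be the set of pairs $(x,t)$ with $x\in\X$ and $t$ a token of $x$, and put
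$$M=\lfloor\tau\ln(\tau N)\rfloor+1.$$

The {\it rank} of $(x,t)\in\Pi$ is the length of its shortest plans. Among these plans, fix one whose first decision $\gamma_{x,t}$ has an active set of the largest cardinality. If the rank is positive, this plan carries $t$ to a token $t^+$ by an event $o_{x,t}$, and the resulting pair has rank smaller by one.

Given maps $f_0,\dots,f_{M-1}$, each of which selects a token of every position in $\X$, we define a Moore machine as follows. Its states are the triples $(x,t,c)$ with $(x,t)\in\Pi$ and $c\in\mathbb Z_M$, together with an absorbing state whose output is the constant $1$. It starts in $(\xin,f_0(\xin),0)$. The output at $(x,t,c)$ is $\gamma_{x,t}$. On observing $o$, the machine forms $x'=x[\gamma_{x,t},o]$ and moves
\begin{itemize}
\item to the absorbing state, if $x'$ is void;
\item to $(x',t^+,c)$, if the rank is positive and $o=o_{x,t}$;
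\item to $(x',f_{c+1}(x'),c+1)$ otherwise.
\end{itemize}
A move of the last kind is a {\it switch}. The machine defines a proper supervisor $S$.

\begin{Lem}\label{Lsched}
The maps $f_c$ can be chosen so that $S$ is nonblocking.
\end{Lem}
\begin{IEEEproof}
An {\it episode} is a run from a state $(x,t,c)$ up to and including its first switch. The decisions and positions of an episode depend neither on $c$ nor on the maps $f_c$.

Let $t'$ be any token of $x$. By A2), the current decision finishes $t'$ or carries it into the next position, which is then nonvoid, and the same applies there. Moves of the second kind decrease the rank. So there is a finite sequence of allowed steps that either takes $t'$ to a marked token within the episode, or carries it through the switch to a token $t''$ of a position $x''$. Fix such a sequence, and let $\phi(x,t,t')$ be $\done$ in the first case and $(x'',t'')$ in the second. For $t'=t$ we follow the fixed plans, so that $\phi(x,t,t)=\done$.

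Put $B_0=\Pi$. Given $B_c$ with $c<M$, let $f_c(x)$ be a token such that $(x,f_c(x))\in B_c$ if there is one, and any token of $x$ otherwise. Put
$$B_{c+1}=\{\phi(x,f_c(x),t'):(x,t')\in B_c\}\setminus\{\done\}.$$
At least $|B_c|/\tau$ positions occur in $B_c$, and each contributes a pair that is sent to $\done$. Hence $|B_{c+1}|\leq(1-1/\tau)|B_c|$, and
$$|B_M|\leq\tau N\exp(-M/\tau)<1.$$

Now let $\LL^S(s)>\alpha$, so that $t_\alpha s\in Z_{Ps}$. Using A2), prolong $s$ by allowed steps until the token is marked or a switch has just set the counter to $0$. In the latter case the machine is in a state $(x,f_0(x),0)$, and our token forms with $x$ a pair in $B_0$. Continue along the sequences that define $\phi$. After $c$ further episodes, either a marked token has been reached or the current pair lies in $B_c$. As $B_M$ is empty, a marked token is reached.
\end{IEEEproof}

\begin{Lem}\label{Lmax}
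Every solution $S'$ with $\LL^S\subseteq\LL^{S'}$ satisfies $\LL^S=\LL^{S'}$.
\end{Lem}
\begin{IEEEproof}
By Lemma \ref{Lround} we may assume that $S'$ takes its degrees in $V$. Primes will denote the objects determined by $S'$. Part 2) of Lemma \ref{Lact} gives
\begin{equation}\label{Eact}
\act_w\subseteq\act'_w\quad\mbox{for all }w.
\end{equation}

We claim that $x_w=x'_w$ implies $\act_w=\act'_w$. If the position is void, both sets are empty. Otherwise the machine is in a state $(x_w,t,c)$ after $w$. Let $j$ be the rank of $(x_w,t)$. Along $j$ moves of the second kind, with observations $o_1,\dots,o_j$, the decisions of $S$ form a plan for $(x_w,t)$.

Every token step in this plan gives a member of the active set of $S$ at the corresponding observation. By (\ref{Eact}), $S'$ allows the same step there. The positions of $S'$ along these observations contain the carried tokens, so they are nonvoid, and by Lemma \ref{Lnec} the decisions of $S'$ are admissible at them. Thus $S'(w)$ also begins a plan of length $j$ for $(x_w,t)$. The choice of $\gamma_{x_w,t}$ gives $|\act'_w|\leq|\act_w|$, and the claim follows from (\ref{Eact}).

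By the claim, part 3) of Lemma \ref{Lact}, and induction on $w$, we obtain $\act_w=\act'_w$ for all $w$. If $\LL^{S'}(s)>\alpha$, then $(\alpha,a)\in\act'_{Ps'}=\act_{Ps'}$ for every $s'a\leq s$. Hence $S(Ps')(a)>\alpha$ for these prefixes, and $\LL^S(s)>\alpha$ by (\ref{Eloop}).
\end{IEEEproof}

Together the two lemmas prove the following.

\begin{Prop}\label{Pmachine}
With $\X$, $N$, and $\tau$ as above, there is a maximally permissive solution with at most $1+\tau N(\lfloor\tau\ln(\tau N)\rfloor+1)$ states.
\end{Prop}

We next choose $\X$. In general, we take the union convention and let $\Y$ be the family of all closed token sets.

If $G$ and $H$ are deterministic, there is a better choice. We take the plain convention, and use only the tokens $(\alpha,\{q,p\})$ with $(q,p)$ a state of $G\times H$. Let $\Y$ consist of the sets of such tokens that contain, with $(\alpha,X)$, every $(\alpha',X)$ with $\alpha'<\alpha$. An allowed step between two tokens of this form remains an allowed step, between the same state sets, at each lower level. So if the token set of $x$ lies in $\Y$ and $Z(x,\gamma)$ has only legal tokens, then $Z(x,\gamma)\in\Y$. The token set of a successor then lies in $\Y$ as well, provided that its tokens are legal.

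In both cases let $\X_0=V^{Q_A}\times(\Y\setminus\{\emptyset\})$ and $\X=W^\uparrow\cap\X_0$. Positions in $W^\uparrow$ have only legal tokens. Hence $\X$ contains the nonvoid successors of its members under admissible decisions, and it is the greatest viable subset of $\X_0$.

{\it Algorithm for NSCP:}

Step 1): Set $W=\X_0$.

Step 2): While some $x\in W$ has a token without a $W$-plan, remove $x$ from $W$.

Step 3): If $\xin\notin W$, report that there is no solution. Otherwise compute the plans, the maps $f_c$, and the machine above.

No member of a viable subset of $\X_0$ is ever removed, so Step 2) ends with $W=\X$. Correctness follows from Theorem \ref{Texist} and Lemmas \ref{Lsched} and \ref{Lmax}. For the running time we must avoid listing all $(k+1)^{|E|}$ decisions.

\begin{Lem}\label{Ltime}
The algorithm can be run in time polynomial in $|\X_0|$ and $|\I|$.
\end{Lem}
\begin{IEEEproof}
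In the general case there are at most $|\Y|$ tokens, since singletons are closed, and $\Y$ is generated from $\emptyset$ by repeatedly adding a token and closing. In the deterministic case there are polynomially many relevant tokens, and $\Y$ is listed directly.

Fix $W$ and $x=(u,Y)$. For $Z\in\Y$, define a decision $\gamma_Z$ event by event. For $a\in E_{uo}$, take the largest degree in $V$ for which all allowed $a$-steps from $Z$ stay in $Z$. For $o\in E_o$, take the largest degree for which the $o$-successor formed from $u$ and $Z$ is void or lies in $W$. The degree $0$ qualifies in both cases. The {\it candidates} are the decisions $\gamma_Z$ and those obtained from them by changing the degree of one observable event. There are at most $|\Y|(1+(k+1)|E|)$ candidates.

Let $\gamma$ be $W$-admissible at $x$, and put $Z=Z(x,\gamma)$. Then $Z\in\Y$, $\gamma\leq\gamma_Z$, and $Z(x,\gamma_Z)=Z$. Hence $\gamma_Z$ is $W$-admissible. For any $o\in E_o$, so is the candidate obtained by resetting its degree at $o$ to $\gamma(o)$. This candidate dominates $\gamma$ and has the same $o$-successor.

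Consequently, each decision of a plan can be replaced by a candidate without changing the positions and tokens of the plan, and without shrinking an active set. It therefore suffices to test the candidates for admissibility and to search breadth first in the resulting graph of pairs $(x,t)$. Step 2) removes at most $|\X_0|$ positions. Finally, $\phi$ and the $f_c$ are computed as in the proof of Lemma \ref{Lsched}, where every rank is less than $|\Pi|$.
\end{IEEEproof}

We can now state the upper bounds.

\begin{Thm}\label{Tupper}\

1) Every solvable $(n,k)$-instance has a maximally permissive solution with $2^{O(k2^n/\sqrt n)}$ states. Solvability can be decided, and this solution computed, in time $2^{O(k2^n/\sqrt n)}|\I|^{O(1)}$.

2) Suppose also that $G$ and $H$ are deterministic, that $G\times H$ has $d$ states, and that $A$ has $m$ states. Then
$$O\bigl(k^2d^2(d+m)\log(k+1)\bigr)\cdot(k+1)^{d+m}$$
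states and time $(k+1)^{O(d+m)}|\I|^{O(1)}$ suffice.

All implied constants are absolute.
\end{Thm}
\begin{IEEEproof}
1) A closed token set consists of one union-closed family at each of the $k$ levels. Thus $|\X_0|\leq(k+1)^nU(n)^k$, which is $2^{O(k2^n/\sqrt n)}$ by Proposition \ref{Pcount}. We may take $\tau=k2^n$.

2) A member of $\Y$ is determined by the number of levels at which each of the $d$ states occurs. Thus $|\X_0|\leq(k+1)^{d+m}$, and we may take $\tau=kd$.

In both cases apply Proposition \ref{Pmachine} and Lemma \ref{Ltime}.
\end{IEEEproof}

\section{Lower Bounds on Memory and Time}
This section gives bounds that match part 1) of Theorem \ref{Tupper} and the memory bound in part 2). They do not require the solution to be maximally permissive.

The main observation is that $r+O(1)$ states and $k$ grades suffice to compare two labels out of $k\beta(r)$. Let $r\geq3$ and $V=\{0,1/k,\dots,1\}$. A {\it label} is a pair $(i,X)$ with $i\in[k]$, $X\subseteq[r]$, and $|X|=\lfloor r/2\rfloor$.

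Suppose that each observable event has a {\it type} in a fixed finite set. A {\it pattern} is a set of words $w_1\underline e\,w_2\underline{e'}$ over $E_o$ with two underlined events, the second being the last, that is recognized by a fixed finite automaton reading only types and underlinings. A {\it rule} consists of a pattern, two maps $\lambda_1,\lambda_2$ from $E_o$ to labels, and one of the relations $=$ and $\neq$. An observation {\it triggers} the rule if it can be underlined so as to lie in the pattern, with $\lambda_1(e)$ and $\lambda_2(e')$ in that relation.

\begin{Lem}\label{Lrule}
For a fixed number of rules with fixed patterns, one can add $O(\beta(r))$ unobservable events and construct a deterministic automaton $G_1$ with $O(1)$ states and an automaton $H$ with $r+O(1)$ states, both with grades in $V$, that have the following property. An observation $w$ triggers a rule if and only if $\LL(G_1)(s)>\LL(H)(s)$ for some $s$ with $Ps=w$.
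\end{Lem}
\begin{IEEEproof}
A {\it test} is given by a family $\PP$ of subsets of $[r]$ and, for $j=1,2$ and $e\in E_o$, an interval $I_j(e)\subseteq[k]$ and a set $C_j(e)\subseteq[r]$. The pair $(e,e')$ {\it passes} the test if $I_1(e)\cap I_2(e')\neq\emptyset$ and some member of $\PP$ is contained in $C_1(e)\cap C_2(e')$.

Write $\lambda_1(e)=(i,X)$ and $\lambda_2(e')=(i',X')$, and consider the following four tests:
$$\begin{array}{cc|cc}
I_1(e)&C_1(e)&I_2(e')&C_2(e')\\ \hline
\{i\}&X&\{i'\}&X'\\
{[k]}&X&[k]&[r]\setminus X'\\
{[i,k]}&[r]&[1,i'-1]&[r]\\
{[1,i]}&[r]&[i'+1,k]&[r]
\end{array}$$
In the first row $\PP$ consists of the sets of size $\lfloor r/2\rfloor$, and the test is passed exactly when the labels are equal. In the other rows $\PP$ consists of the singletons, and the tests express $X\neq X'$, $i<i'$, and $i>i'$. So each rule can be replaced by one or three tests with the same pattern.

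Introduce an event $v_C$ for each set $C$ in either family, and private events $\iota,a_1,b_1,a_2,b_2$ for each test. Call the events $b_2$ {\it final}. The automaton $G_1$ first reads the event $\iota$ of a test. It then checks that the string has the form
\begin{equation}\label{Estring}
\iota\;v_C\;w_1\;a_1\,e\,b_1\;w_2\;a_2\,e'\,b_2,
\end{equation}
where $C\in\PP$ and $w_1\underline e\,w_2\underline{e'}$ lies in the pattern. It executes a final event only on completing such a string, and then stops. A bounded number of deterministic states suffices. The transition that reads an event $e$ directly after $a_j$ has grade $(\max I_j(e))/k$, and is absent if $I_j(e)$ is empty. All other transitions have grade $1$.

The automaton $H$ has an initial state $p_0$, a state $\top$, the states $1,\dots,r$, and private states $h_1,h_2,F_1,F_2$ for each test. The state $\top$ has a loop on every event. The states $p_0,1,\dots,r$ have loops on all events that are not final. The remaining transitions are
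\begin{align*}
&p_0\xrightarrow{v_C}l&&\mbox{for }l\in C,\\
&l\xrightarrow{e}F_j\xrightarrow{b_j}\top&&\mbox{for }e\in E_o,\ l\in[r]\setminus C_j(e),\\
&p_0\xrightarrow{a_j}h_j\xrightarrow{e}\top&&\mbox{for }e\in E_o,\ I_j(e)\neq\emptyset.
\end{align*}
The transition from $h_j$ on $e$ has grade $(\min I_j(e)-1)/k$. All others have grade $1$.

A string without a final event has grade $1$ in $H$. Consider a string (\ref{Estring}) of positive grade in $G_1$. This grade is
$$\min\{\max I_1(e),\max I_2(e')\}/k.$$
If $C\not\subseteq C_1(e)\cap C_2(e')$, a path through $F_1$ or $F_2$ gives the string grade $1$ in $H$. Otherwise only the paths through $h_1$ and $h_2$ survive the final event, and the grade in $H$ is
$$(\max\{\min I_1(e),\min I_2(e')\}-1)/k.$$
The first displayed number exceeds the second exactly when the two intervals meet. The lemma follows.
\end{IEEEproof}

We use the labels as tape addresses, and make the supervisor spell out a computation.

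\begin{Lem}\label{Lsim}
For every normal machine there is a constant $n_1$ with the following property. Given an input of length $\ell$, and $k\geq1$ and $r\geq3$ with $k\beta(r)\geq\ell+2$, one can construct, in time polynomial in $k\beta(r)$, an $(r+n_1,k)$-instance with $O(k\beta(r))$ events such that:

1) the instance is solvable if and only if the machine accepts the input;

2) if the input is accepted and all computations on it have exactly $T$ steps, then every solution needs at least $T$ states.
\end{Lem}
\begin{IEEEproof}
Put $D=\ell+2$, and identify the numbers $1,\dots,D$ with distinct labels. Write a configuration as a word of $D$ symbols from a fixed alphabet, with the control state attached to the scanned symbol. The $j$th symbol of successor number $c$ is a fixed function of $c$ and the symbols at $j-1$, $j$, and $j+1$, where a missing neighbor counts as a special symbol.

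The observable events are the {\it cell events} $(j,y)$, for $j\in[D]$ and a symbol $y$, and the {\it separators} $\exists_0,\exists_1,\forall_0,\forall_1$. The cell events and $\exists_0,\exists_1$ are the only controllable events. The type of $(j,y)$ records $y$, whether $j=1$, whether $j=D$, and whether $y$ is the $j$th symbol of the initial configuration. Each separator is its own type.

The {\it transcript} of a computation lists its configurations as blocks $(1,y_1)\cdots(D,y_D)$. Between two blocks stands $\exists_c$ or $\forall_c$, according to the kind of the earlier configuration and the successor taken.

A crisp deterministic automaton $G_0$ of bounded size checks the following conditions on types as it reads. Every block starts with index $1$, ends at its first event of index $D$, and contains exactly one control state. The first block uses only events that agree with the initial configuration. A completed nonhalting block is followed by either separator of its kind, and a halting block by nothing. A state of $G_0$ is marked exactly when an accepting block has just been completed.

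Two rules detect the remaining errors. The first is triggered by adjacent cell events with indices $j<D$ and $j'\neq j+1$. The second is triggered by cell events $e$ and $e'$ of equal index, with exactly one separator between them, if the symbol of $e'$ is not the one computed from that separator and from $e$ and its neighboring cell events. Both patterns depend only on types.

No prefix of a transcript triggers a rule. Conversely, consider a word of $G_0$ none of whose prefixes triggers a rule. The indices in each block are consecutive, so the first block is the initial configuration and each later block is the indicated successor. The word is therefore a prefix of a transcript.

Take $G_1$ and $H$ from Lemma \ref{Lrule}. Form $G$ by joining the initial state of $G_1$ to that of $G_0$ with a new unobservable event $\iota_0$ of grade $1$. In $H$, give $\iota_0$ the loops of a nonfinal event. Mark all states of $G_1$ with grade $1$, and let $A$ have one state and no transitions. The strings that enter $G_0$ have grade $1$ in $H$. The stated bounds on states, events, and construction time hold.

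Suppose that the machine accepts, and fix an accepting computation tree. After a prefix of the transcript of a branch, enable to degree $1$ the controllable event, if any, that comes next in the tree. In all other cases disable controllable events completely. Every observation that can occur is then a prefix of a transcript, possibly followed by events $\forall_c$. It triggers no rule, because a triggering word ends in a cell event. Hence $\LL^S\subseteq\LL_l$. Strings that stay in $G_1$ are marked, and closed-loop strings in $G_0$ extend with grade $1$ to an accepting block. So $S$ is a solution.

Conversely, let $S$ be a solution with degrees in $V$. Call a word $w$ of $G_0$ {\it sure} if $\LL^S(\iota_0w)=1$. Prefixes of sure words are sure. If a sure word triggered a rule, the string $s$ given by Lemma \ref{Lrule} would have all its events enabled to degree $1$, and then $\LL^S(s)=\LL(s)>\LL_l(s)$. So sure words are prefixes of transcripts. As $S$ is nonblocking and $V$ is finite, every sure word extends to a marked sure word.

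It follows, by induction on the height of the computation tree below a configuration, that the machine accepts from each configuration completed by a sure word. Indeed, a halting one must be accepting. For an existential one, the marked extension completes a successor. For a universal one, both separators give sure words, and their extensions complete both successors. The empty word is sure, so the initial configuration is completed by a sure word. This proves 1).

For 2), take a marked sure word. It has $T$ separators. Suppose that the supervisor is in the same state just after two of them, and delete the factor between these two points. The shorter word is still a marked word of $G_0$, and all its events are still enabled to degree $1$. It is thus the transcript of a halting computation with fewer than $T$ steps, a contradiction. By Lemma \ref{Lround}, the bound also holds for solutions with arbitrary degrees.
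\end{IEEEproof}

\begin{Thm}\label{Tlower}
There are absolute constants $n_0$ and $c>0$ for which the following hold.

1) For all $n\geq n_0$ and $k\geq1$, there is a solvable $(n,k)$-instance every solution of which needs at least $2^{ck2^n/\sqrt n}$ states.

2) No deterministic algorithm decides the solvability of $(n,k)$-instances in time $2^{ck2^n/\sqrt n}|\I|^{O(1)}$. This remains true if $n\geq n_0$ is fixed and $k$ varies, and also if $k\geq1$ is fixed and $n$ varies.

Both assertions hold for instances with a deterministic plant, $\LL_a=1/\epsilon$, and $O(k2^n/\sqrt n)$ events.
\end{Thm}
\begin{IEEEproof}
1) Take a normal machine, with coinciding successors, that counts through all binary words of length $\ell$ and then accepts. Apply Lemma \ref{Lsim} with $r=n-n_1$ and $\ell=k\beta(r)-2$. Every solution needs at least $2^\ell$ states, and $\ell=\Omega(k2^n/\sqrt n)$.

2) Take a language that is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$, and a normal machine for it. If $n$ is fixed, put $r=n-n_1$ and choose the least $k$ with $k\beta(r)\geq\ell+2$. If $k$ is fixed, choose the least such $r\geq3$ and put $n=r+n_1$.

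For large $\ell$ we have $k\beta(r)\leq2(\ell+2)$ in both cases. Hence the instance of Lemma \ref{Lsim} is built in time polynomial in $\ell$, and $k2^n/\sqrt n\leq c_1\ell$ for an absolute constant $c_1$. With $c\leq1/(2c_1)$, the supposed algorithm would decide the language in time $2^{\ell/2}\ell^{O(1)}$, which is impossible.
\end{IEEEproof}

\begin{Coro}
For every sufficiently large fixed $n$, solvability of NSCP for automata with at most $n$ states in all is EXPTIME-complete. For every fixed $n$ it is decidable in polynomial time if the number of grades is bounded, or if $G$ and $H$ are deterministic.
\end{Coro}
\begin{IEEEproof}
All upper bounds follow from Theorem \ref{Tupper}. By padding, some EXPTIME-complete language is decidable in time $2^{O(\ell)}$. Apply Lemma \ref{Lsim} to a normal machine for it, with $r=3$ and $k=\ell+2$.
\end{IEEEproof}

\begin{Rem}
For fixed $n$, each cut of an instance can be solved in polynomial time. Since $\mathrm P\neq\mathrm{EXPTIME}$, no polynomial-time procedure can decide the fuzzy instance by solving crisp instances with a bounded number of states and combining the answers.
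\end{Rem}

We finish with deterministic automata, for which a linear number of events is enough.

\begin{Thm}\label{Tdet}
Let $d\geq4$, $m\geq2$, and $k\geq1$. There is a solvable instance with at most $k$ nonzero grades and $O(d+m)$ events, in which $G$, $H$, and $A$ are deterministic, $G\times H$ has at most $d$ states, $A$ has at most $m$ states, and every solution needs at least
$$(k+1)^{d+m-4}/(dm)^k$$
states.
\end{Thm}
\begin{IEEEproof}
Take disjoint ordered sets $I$ and $J$ of sizes $d-3$ and $m-1$. The permutations that preserve both sets act on the maps $I\cup J\to V$. An orbit is determined by how often each nonzero grade occurs on $I$ and on $J$, so there are at most $(dm)^k$ orbits. Fix a map $z$ whose orbit has at least the stated size.

The observable events are the adjacent transpositions $\pi$ of $I$ and of $J$, and they are uncontrollable. There are also unobservable uncontrollable events $v_i$ for $i\in I\cup J$, and unobservable controllable events $f$ and $b_j$ for $j\in J$.

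The plant has the states $q_0$, $h$, $h'$ and the elements of $I$. The marking is $1$ on $I\cup\{h'\}$ and $0$ elsewhere. For $i\in I$ and $j\in J$, its transitions are
\begin{gather*}
q_0\xrightarrow{v_i|z(i)}i,\qquad i\xrightarrow{\pi}\pi(i),\qquad i\xrightarrow{f}i,\\
q_0\xrightarrow{v_j}h,\quad h\xrightarrow{\pi,\,b_j}h,\quad h\xrightarrow{f}h',\quad h'\xrightarrow{b_j}h',
\end{gather*}
where unstated grades are $1$. The automaton $H$ is the same, except that the $f$-loop at $i$ has grade $z(i)$ and the $b_j$-loop at $h'$ has grade $z(j)$. The automaton $A$ has the state $r_0$ and the elements of $J$, with
$$r_0\xrightarrow{v_j|z(j)}j,\qquad j\xrightarrow{\pi}\pi(j),\qquad j\xrightarrow{b_j}j.$$
Its nonempty strings lead the plant to $h$ with grade $1$, so $\LL_a\subseteq\LL$.

For an observation $w$, let $\pi_w$ be the permutation obtained by applying its events in order, and put $z_w=z\circ\pi_w^{-1}$. By Lemma \ref{Lwin}, the inclusion $\LL_a\subseteq\LL^S$ says that $S(w)(b_j)\geq z_w(j)$ for all $w$ and $j$.

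To solve the instance, put $S(w)(b_j)=z_w(j)$, and let $S(w)(f)$ be $1$ if $z_w=z$ and $0$ otherwise. The loops whose grades were lowered in $H$ are then used only when $z_w=z$. At such a time, a string at $i$ has grade at most $z(i)$, and $b_j$ is enabled to degree $z(j)$. So $\LL^S\subseteq\LL_l$. From $h$, further transpositions can always restore $z$, after which $f$ leads to $h'$. Hence $S$ is nonblocking.

Now let $S$ be any solution, rounded up to $V$, and suppose that $S(w)(f)=1$. For $i\in I$ and $i'=\pi_w^{-1}(i)$, the legality of $v_{i'}wf$ gives $z_w(i)\leq z(i)$. For $j\in J$, the legality of $v_jwfb_j$ gives $z_w(j)\leq S(w)(b_j)\leq z(j)$. Since $z_w$ is a rearrangement of $z$, we conclude that $z_w=z$.

Suppose that $w_1$ and $w_2$ lead to the same state of $S$. For $j\in J$ the string $v_jw_1$ has closed-loop grade $1$, so nonblocking provides $w'$ with $S(w_1w')(f)=1$. Then also $S(w_2w')(f)=1$. Thus $z_{w_1w'}=z=z_{w_2w'}$, and so $z_{w_1}=z_{w_2}$. The maps $z_w$ fill the orbit of $z$, so $S$ has at least as many states as this orbit has elements.
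\end{IEEEproof}

\section{Conclusion}
We have extended the existence theorem of \cite{CY05} to nonblocking control between two fuzzy languages under partial observation. For finite maxmin automata with sufficiently many states and an unrestricted event set, the worst-case memory is $2^{\Theta(k2^n/\sqrt n)}$, and so is the worst-case time apart from a polynomial in the input size. For deterministic automata and fixed $k$, the worst-case memory is $(k+1)^{d+m}$ up to a polynomial factor. At this level of precision, maximal permissiveness adds nothing to the worst-case memory.

Several questions remain. We have not determined the constant in the exponent $k2^n/\sqrt n$, nor whether this exponent is needed over a fixed event set. The two deterministic bounds move apart when $k$ grows quickly with $d$ and $m$. It would also be interesting to know how much smaller a supervisor can be if it is represented by a nondeterministic fuzzy automaton instead of a Moore machine.

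\end{document}
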